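\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nor}{\mathcal{N}}

\title{How much over-imputation is needed\\ for method of moments estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-imputation, the imputation of outcomes that were in fact observed, removes the bias of
Rubin's variance estimator in method of moments analyses. We ask how much of it is needed when the
imputation model is correct, regular and parametric, but is unknown to the analyst and may use
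withheld covariates. Consider $n$ units, $M$ imputations with $M\to\infty$ and $M=o(n)$, and $N$
over-imputed values whose positions are chosen without looking at covariates or outcomes. At every
such model we find the exact local minimax length of uniformly valid confidence intervals in
three regimes: $N=0$; $N\to\infty$ with $N=o(n)$; and $N/n\to\infty$. The first optimum is
attained by a simple combining rule that improves on the conservative rule of Xie and Meng.
Outside degenerate cases, the variance of the multiple imputation estimator can be estimated
uniformly consistently if and only if $N/n\to\infty$.
\end{abstract}

\noindent\textit{Some key words:} Congeniality; Contiguity; Local minimax bound; Missing at
random; Multiple imputation.

\section{Introduction}

Multiple imputation allows a data producer to deal with nonresponse on behalf of analysts who see
neither the imputation model nor all of its covariates \citep{rubin}. The accompanying variance
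formula is justified under congeniality \citep{meng}, and can otherwise be inconsistent
\citep{robinswang}. For method of moments estimators, \citet{yangkim} showed that its bias can
have either sign even when the imputation model is correct.

The known remedies are of two kinds. Those of the first kind ask more of the imputer: score and
influence functions \citep{robinswang,yu}, imputations of bootstrap samples \citep{bartlett}, or,
in the proposal of \citet{yangkim}, imputations of every observed outcome in every dataset.
Those of the second kind use only the ordinary completed datasets and are conservative.
\citet{xiemeng} showed that one may double Rubin's variance or, less wastefully, add the
within-imputation and between-imputation standard errors. We know of no lower bound that says
how much of the gap between the two kinds could be closed by a better analysis of the completed
datasets.

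In this paper, we give such a bound, with its exact constant, for correctly specified regular
parametric imputation models and $M=o(n)$ imputations. It applies to all uniformly valid
intervals, however they are centred and computed. It holds locally at every model, including
the congenial ones, and it is attained as $M\to\infty$. The optimal length depends on the number
$N$ of over-imputed values through three levels. Any diverging $N$ reaches the second level, no
$N=o(n)$ does better, and $N/n\to\infty$ gives the length available to an analyst who knows the
model. The lower bounds are stated in \S3, and the intervals attaining them in \S4. In \S5 we
evaluate them for the simulation designs of \citet{yangkim}.

\section{Basic Setup}

Let $(x_i,\delta_i,y_i)$ $(i=1,\ldots,n)$ be independent copies of a Euclidean vector
$(X,\delta,Y)$, where $y_i$ is observed only if $\delta_i=1$, and let $r=\sum_i\delta_i$. Write
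$X=(Z,U)$, where $Z$ is given to the analyst and $U$ is withheld; either may be empty. The
target is $\eta=E(g)$ for a known function $g=g(Z,Y)$. We assume that $Y$ and $\delta$ are
independent given $X$. The conditional density of $Y$ is $f(y\mid x;\theta_0)$, a member of a
family of positive densities with respect to a measure $\nu(dy\mid x)$. A \emph{specification}
$P$ consists of the law of $(X,\delta)$, this family, the value $\theta_0$, and the imputer's
prior on a set $\Theta\subset\mathbb{R}^d$. The data reach the analyst as follows.

\textit{Step 1.} (Imputation) The imputer draws $\theta^{*(1)},\ldots,\theta^{*(M)}$
independently from the posterior, and then draws $y_i^{*(j)}$ independently from
$f(\cdot\mid x_i;\theta^{*(j)})$ for every nonrespondent $i$ and every $j$.

\textit{Step 2.} (Over-imputation) At most $N$ pairs $(i,j)$ with $\delta_i=1$ are selected by a
rule that uses only the response indicators and independent randomization. For these pairs too,
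$y_i^{*(j)}$ is drawn from $f(\cdot\mid x_i;\theta^{*(j)})$.

\textit{Step 3.} (Release) The analyst receives all $(z_i,\delta_i,\delta_iy_i)$ and all the
values $y_i^{*(j)}$, with their indices.

Both $M$ and $N$ may depend on $n$. Ordinary multiple imputation has $N=0$, whereas
\citet{yangkim} select all $rM$ pairs. Let $\hat\eta_{\MI}$ be the average of the $M$
completed-data means of $g$, and let $B_M$ be their sample variance. Let $W_M$ be $n^{-1}$ times
the average completed-data sample variance of $g$.

Write $s$ for the score at $\theta_0$, $m(X)=E(g\mid X)$ and $\mu(Z)=E(g\mid Z,\delta=1)$. Put
$\I=E(\delta ss^\top)$, $\dot m_0=E\{(1-\delta)gs\}$, $\dot m_1=E(\delta gs)$, and
\begin{align*}
V_1&=\var\{\delta g+(1-\delta)m\}, & a&=\dot m_0^\top\I^{-1}\dot m_0, & w_X&=E\{\delta(g-m)^2\},\\
C&=E\{(1-\delta)(g-m)^2\}, & c&=\dot m_0^\top\I^{-1}\dot m_1, & w_Z&=E\{\delta(g-\mu)^2\}.
\end{align*}
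For $M\to\infty$, the asymptotic variance of $n^{1/2}\hat\eta_{\MI}$ found by \citet{yangkim} is,
in this notation,
\[
V_{\MI}=V_1+a+2c,
\]
while $n$ times Rubin's estimator tends to $V_1+a+2C$. The quantities $V_1$, $a$ and $C$ can be
estimated from the completed datasets, so the difficulty lies in $c$.

A sequence of specifications $P_n$ is \emph{regular} if the following hold for all large $n$,
with constants $K,K_1,K_2,\ldots$ free of $n$. A single specification is regular if the constant
sequence is.
\begin{itemize}
\item[(C1)] The dimension $d$ is at most $K$. The set $\Theta$ is compact and convex, has
diameter at most $K$, and contains the ball of radius $1/K$ about $\theta_0$. The log prior
density is $K$-Lipschitz.
\item[(C2)] On the open $1/K$-neighbourhood $\Theta^+$ of $\Theta$, $\log f$ has three continuous
derivatives in $\theta$. Their norms and $|g|$ are bounded by a function $F(x,y)\ge1$ with
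$E\{\sup_{\theta\in\Theta^+}\int F^q f(y\mid X;\theta)\,\nu(dy\mid X)\}\le K_q$ for every $q$.
\item[(C3)] For $\theta,\theta'\in\Theta^+$, the Kullback--Leibler divergence satisfies
$E[\delta\,\KL\{f(\cdot\mid X;\theta),f(\cdot\mid X;\theta')\}]\ge|\theta-\theta'|^2/K$.
\item[(C4)] Each of $\pr(\delta=1\mid X)$, $w_X$ and
$V_{\eff}=\var(m)+(\dot m_0+\dot m_1)^\top\I^{-1}(\dot m_0+\dot m_1)$ is at least $1/K$.
\end{itemize}
Conditions (C2) and (C3) hold for logistic regression, and for normal regression with variance
bounded away from zero, when the design is nonsingular, $X$ has all moments and $g$ grows
polynomially.

The function $g$ and the sample space of $(Z,Y)$ are fixed, but nothing else about the
specification is known to the analyst. An interval computed from the release is \emph{valid} if
the lower limit of its coverage probability is at least $1-\alpha$ along every regular sequence.

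As in other efficiency bounds, we measure length over shrinking neighbourhoods in order to
exclude superefficiency. A regular sequence $P_n$ is \emph{local} to $P$ if
\begin{itemize}
\item it has the same $\Theta$ and prior as $P$, and its covariate is $X$, possibly with further
withheld coordinates;
\item its law of $(X,\delta,Y)$ is within Hellinger distance $O(n^{-1/2})$ of that under $P$; and
\item its regression function and score satisfy $E_{P_n}(|m_n-m|^2+|s_n-s|^2)=O(n^{-1})$.
\end{itemize}
Along such a sequence the moments of $(\delta,g,m_n,s_n)$ converge, so $V_1$, $C$, $a$, $c$,
$w_X$ and $V_{\eff}$ tend to their values at $P$. Let $\ell_n$ be $n^{1/2}$ times the length of
the interval, and define its local asymptotic length by
\[
\Lambda(P)=\sup_{(P_n)\text{ local to }P}\ \sup_{L<\infty}\ \limsup_{n\to\infty}
E_{P_n}\{\min(\ell_n,L)\}.
\]

\section{Main Result}

Define
\[
V_Z=V_1+a+2(aw_Z)^{1/2},\qquad V_X=V_1+a+2(aw_X)^{1/2}.
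\]
We have $V_1=\var(m)+w_X$ and, by projection,
$\dot m_1^\top\I^{-1}\dot m_1\le w_X\le w_Z\le V_1$. With the Cauchy--Schwarz inequality, these
give
\begin{equation}\label{chain}
V_{\eff}\le V_{\MI}\le V_X\le V_Z .
\end{equation}
Let $z_{1-\alpha/2}$ be the $1-\alpha/2$ quantile of the standard normal distribution function
$\Phi$. All proofs are in the supplementary material at the end of the paper.

\begin{theorem}\label{lower}
Let $P$ be any regular specification and let $M=o(n)$. Every valid interval satisfies
\[
\Lambda(P)\ \ge\ 2z_{1-\alpha/2}\times
\begin{cases}
V_Z^{1/2}, & N=0,\\
V_X^{1/2}, & N=o(n),\\
V_{\eff}^{1/2}, & N\text{ arbitrary}.
\end{cases}
\]
\end{theorem}

The third bound is the classical information bound, and the content of the theorem is in the
first two. To prove them we pair $P$ with a rival specification. The rival treats nonrespondents
exactly as $P$ does, and has the same information matrix and the same distribution of released
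outcomes. For most respondents, however, its score in the direction that matters is nearly
proportional to the residual of $g$. Its information bound is then close to $V_Z$ or $V_X$.
After perturbations of order $n^{-1/2}$, the two releases are almost indistinguishable, so an
interval that is valid for the rival must be long near $P$.

The next result concerns intervals whose scaled length is asymptotically bounded by a constant,
such as normal intervals based on a convergent variance estimator. For these, the neighbourhood
can often be dispensed with, and even $N$ of order $n$ is not enough.

\begin{theorem}\label{point}
Let $P$ be regular, consider a valid interval, and let $L$ be a constant.

(i) Suppose that $M=o(n/\log n)$ and that $\Sigma=E\{\delta\,\var(s\mid Z,Y,\delta=1)\}$ is
nonsingular. If $\pr(\ell_n\le L)\to1$ under $P$ itself, then $L\ge2z_{1-\alpha/2}V_Z^{1/2}$ when
$N=0$, and $L\ge2z_{1-\alpha/2}V_X^{1/2}$ when $N=o(n)$.

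(ii) Suppose that $M=o(n)$ and $N=O(n)$. If $\pr(\ell_n\le L)\to1$ along every sequence local to
$P$, then $L\ge2z_{1-\alpha/2}V_X^{1/2}$.
\end{theorem}

\begin{corollary}\label{iff}
Let $M\to\infty$ with $M=o(n)$, and suppose that $V_{\MI}<V_X$ for some regular specification.
There exist a selection rule in Step 2 and an estimator $\hat V$ such that
$n\hat V-V_{\MI}(P_n)\to0$ in probability along every regular sequence if and only if
$N/n\to\infty$.
\end{corollary}

\begin{remark}
The hypothesis of Corollary~\ref{iff} holds for $g=Y$, as the regression through the origin in
\S5 shows. Thus the extra storage in the method of \citet{yangkim} cannot be reduced to a bounded
number of over-imputed values per unit without losing uniform consistency, whatever formula
replaces theirs.
\end{remark}

\begin{remark}\label{nondeg}
The matrix $\Sigma$ is nonsingular when no nonzero linear combination of a respondent's scores is
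a function of $(Z,Y)$. For example, let $Y=\beta_0+\beta_1X+\epsilon$ with normal errors,
$\beta_1\ne0$, and $X$ normal and withheld. A combination of scores is a polynomial
$b_1\epsilon+b_2x\epsilon+b_3(\epsilon^2-\sigma^2)$ in $(x,y)$, and it is free of $x$ only if
$b_1=b_2=b_3=0$. Hence Theorem~\ref{point}(i) applies to this model, although it is congenial for
$E(Y)$.
\end{remark}

\section{Optimal Combining Rules}

We now attain the three bounds. Write $g_i=g(z_i,y_i)$ and $g_i^{(j)}=g(z_i,y_i^{*(j)})$.
Following \citet{yangkim}, let $C_M$ be $n^{-2}$ times the sum over nonrespondents of the sample
variance of $g_i^{(1)},\ldots,g_i^{(M)}$. Put $A_M=\max(B_M-C_M,0)$ and
\begin{equation}\label{rule}
\hat V(w)=W_M-C_M+A_M+2(A_Mw/n)^{1/2}+M^{-1}B_M .
\end{equation}

Without over-imputation, we use
\[
\hat w_Z=n^{-1}\sum_{i=1}^n\delta_i(g_i-\bar g_{[i]})^2,
\]
where $\bar g_{[i]}$ is the respondent mean of $g$ in the cell containing $z_i$. The cells come
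from a fixed nested sequence of partitions that generates the Borel sets, the $n$th partition
having $o(n)$ cells. If no covariate is released, there is a single cell.

With a little over-imputation, we over-impute the first $N'=\min(N,r)$ respondents in the first
dataset. Summing over these units, we use
\[
\hat w_X=\frac{r}{2nN'}\sum_i(g_i-g_i^{(1)})^2 .
\]

When $N/n\to\infty$, we over-impute all respondents in $M'=\min(M,\lfloor N/n\rfloor)$ datasets.
Let $\tilde\eta$, $\tilde B$ and $\tilde C$ be the versions of $\hat\eta_{\MI}$, $B_M$ and $C_M$
obtained from those datasets by treating every unit as a nonrespondent. Put
$\tilde V=W_M+\tilde B-2\tilde C+\tilde B/M'$. A negative variance estimate is replaced by zero.

\begin{theorem}\label{upper}
Let $M\to\infty$. Each of the following intervals is valid. Along every sequence local to a
regular $P$, it satisfies $\ell_n\to2z_{1-\alpha/2}V^{1/2}$ in probability, so that
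$\Lambda(P)=2z_{1-\alpha/2}V^{1/2}$:

(i) $\hat\eta_{\MI}\pm z_{1-\alpha/2}\hat V(\hat w_Z)^{1/2}$, with $V=V_Z$, if $N=0$;

(ii) $\hat\eta_{\MI}\pm z_{1-\alpha/2}\hat V(\hat w_X)^{1/2}$, with $V=V_X$, if $N\to\infty$;

(iii) $\tilde\eta\pm z_{1-\alpha/2}\tilde V^{1/2}$, with $V=V_{\eff}$, if $N/n\to\infty$.
\end{theorem}

\begin{remark}
Bounding the unknown covariance by the Cauchy--Schwarz inequality is the idea of
\citet{xiemeng}, whose rule is $(W_M^{1/2}+B_M^{1/2})^2+M^{-1}B_M$. Rule \eqref{rule} first
removes the parts of $W_M$ and $B_M$ that cannot contribute to the covariance. Their rule has the
scaled limit
\[
V_{\mathrm{XM}}=\{(V_1+C)^{1/2}+(a+C)^{1/2}\}^2\ \ge\ V_1+a+2(aV_1)^{1/2}+4C\ \ge\ V_Z+4C,
\]
so the improvement is strict whenever $C>0$. If $aw_Z<C^2$, interval (i) is asymptotically
shorter than Rubin's as well.
\end{remark}

\begin{remark}
The efficiency gained by imputing observed outcomes is well known \citep{matloff,muller}, and
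$\tilde B-\tilde C$ is the statistic $D_{M,n}$ of \citet{yangkim}. Part (iii) combines the two. It
shows that the datasets they propose to release support an interval based on $V_{\eff}$ in place
of $V_{\MI}$.
\end{remark}

\section{Numerical Comparison}

Table~\ref{tab} evaluates the limits for the simulation designs of \citet{yangkim}, with the
covariate withheld. The entries come from the formulae below and involve no simulation.

In the first design, $X$ is standard exponential, $Y\mid X\sim\Nor(\beta X,\sigma^2)$ with
$\beta=0.1$ and $\sigma^2=0.5$, and $g=Y$. The logit of the response probability is $-1.5+2X$ in
scenario (i) and $3-3X$ in scenario (ii). With $p_l=E(\delta X^l)$, the values of $(p_0,p_1,p_2)$
are $(0.5335,0.7745,1.8054)$ and $(0.5796,0.2739,0.2166)$. We have $w_X=p_0\sigma^2$,
$C=(1-p_0)\sigma^2$, $V_1=w_X+\beta^2$, $w_Z=w_X+\beta^2(p_2-p_1^2/p_0)$,
$a=\sigma^2(1-p_1)^2/p_2$ and $c=\sigma^2p_1(1-p_1)/p_2$.

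In the second design, $X\sim\Nor(2,1)$ and $Y\mid X\sim\Nor(3-X,1)$, the model has an intercept,
and units respond completely at random with probability $0.6$. The vector $(V_1,C,a,c,w_X,w_Z)$
is $(8/5,2/5,4/15,2/5,3/5,6/5)$ for $E(Y)$ and
$\{11/60,1/15,1/(15\pi),1/(10\pi),1/10,3/20\}$ for $\pr(Y<1)$. In all four cases $\dot m_0$ and
$\dot m_1$ are parallel, so $V_{\eff}=V_1-w_X+(a+c)^2/a$.

\begin{table}[ht]
\centering
\caption{Limits of five variance estimators, divided by the variance of $\hat\eta_{\MI}$}
\label{tab}
\medskip
\begin{tabular}{llccccc}
Design & Parameter & Rubin & Xie--Meng & $V_Z$ & $V_X$ & $V_{\eff}$\\
1(i) & $E(Y)$ & 1.95 & 3.79 & 1.07 & 1.07 & 0.74\\
1(ii) & $E(Y)$ & 0.80 & 1.50 & 1.11 & 1.11 & 0.95\\
2 & $E(Y)$ & 1.00 & 1.87 & 1.12 & 1.00 & 1.00\\
2 & $\pr(Y<1)$ & 1.26 & 2.37 & 1.18 & 1.11 & 0.81
\end{tabular}
\end{table}

The rule of \citet{xiemeng} overstates the variance by $50\%$ to $279\%$. From the same datasets,
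rule \eqref{rule} overstates it by $7\%$ to $18\%$, and by Theorem~\ref{lower} this remainder
cannot be removed. In the third row Rubin's estimator happens to be correct, but the analyst
cannot establish this. By Theorem~\ref{point}(i) and Remark~\ref{nondeg}, when $N=0$ and
$M=o(n/\log n)$, any convergent variance estimator that yields a valid normal interval must be at
least $12\%$ too large there. In that row, any diverging number of over-imputed values removes
the excess.

\section{Discussion}

The first two bounds express the cost of knowing nothing about the specification beyond its
regularity. The rival in the proof has response probabilities bounded away from zero, but equal
to one for most respondents. The bounds need not hold if the analyst knows the response
mechanism, or if the imputer releases other material, such as scores. Similar costs arise for
honest nonparametric intervals, which must be long even at well-behaved functions \citep{low},
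and in randomized experiments, where an unidentified covariance is replaced by a sharp bound
\citep{aronow}.

We have not determined the optimal length for fixed $M$, for bounded $N>0$, or for $N/n$ tending
to a positive constant. In the last case Theorem~\ref{point}(ii) rules out any improvement on
$V_X$ by intervals whose scaled length converges to a constant along local sequences. It does not
rule out a gain in expected length by intervals whose length remains random.

\section*{Supplementary Material}

\subsection*{S1. Preliminaries}

Stochastic orders refer to a regular sequence, whose index we often suppress. The \emph{imputer's
data} are all $(x_i,\delta_i,\delta_iy_i)$, and $E_*$ denotes expectation given them. We write
$H(x)$ for a function with bounded moments of every order, which may change from line to line.
Condition (C2) justifies differentiation under the integral sign. Hence the Bartlett identities
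hold, and the mean $m(x;\theta)$ and variance $\sigma^2(x;\theta)$ of $g$ under
$f(\cdot\mid x;\theta)$ have two derivatives bounded by $H(x)$. Also, by Taylor's theorem,
\begin{equation}\label{kl}
\KL\{f(\cdot\mid x;\theta),f(\cdot\mid x;\theta')\}\le H(x)|\theta-\theta'|^2 .
\end{equation}
The squared Hellinger distance $d_H^2=\int(p^{1/2}-q^{1/2})^2$ is subadditive over products, and
the total variation distance satisfies $\TV\le d_H$. We use the following fact repeatedly.

\medskip\noindent
(F) Let two sequences of joint laws have the same first marginal, and let $\KL_n$ be the
divergence of the first conditional law from the second. If $\KL_n=o_p(1)$, their total variation
distance tends to zero. If $\KL_n=O_p(1)$, the first sequence is contiguous to the second.
\medskip

The first assertion follows from Pinsker's inequality. The second follows from
$p\log(1/q)\le\KL_n+\log2$, where $p$ and $q$ are the two conditional probabilities of an event.

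The next two lemmas are versions of standard arguments \citep[Chapters 6--10]{vaart}.

\begin{lemma}\label{bvm}
Let $S=n^{-1/2}\sum_i\delta_is_i$ and $u=n^{1/2}(\theta^*-\theta_0)$, where $\theta^*$ is a
posterior draw. Along a regular sequence, the posterior law of $u$ is within squared Hellinger
distance $O_p(n^{-1})$ of $\Nor(\I^{-1}S,\I^{-1})$. Moreover, $E_*|u|^q=O_p(1)$ for every $q$,
$E_*(u)=\I^{-1}S+o_p(1)$, and $\var_*(u)=\I^{-1}+o_p(1)$.
\end{lemma}

\begin{proof}
On $\Theta_n=n^{1/2}(\Theta-\theta_0)$, let $\psi(u)$ be the log of the ratio of the posterior
densities at $u$ and at $0$. Let $\psi_0(u)=u^\top S-u^\top\I u/2$. Taylor's theorem, (C1) and
(C2) give $|\psi-\psi_0|\le O_p(n^{-1/2})(1+|u|^3)$ uniformly on $\Theta_n$.

The average Hessian of the loglikelihood is Lipschitz with constant $O_p(1)$, so it differs from
its expectation by $o_p(1)$ uniformly on $\Theta$. Taylor's theorem with integral remainder and
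(C3) therefore give
\[
\psi(u)\le u^\top S-\{K^{-1}-o_p(1)\}|u|^2+K^2 .
\]
Condition (C3) also shows that the eigenvalues of $\I$ are at least $2/K$. Thus, with probability
tending to one, $\exp\psi$ and $\exp\psi_0$ are both at most $O_p(1)\exp\{-|u|^2/(4K)\}$.

Put $\exp\psi=0$ outside $\Theta_n$, where $|u|\ge n^{1/2}/K$. On $\Theta_n$, use
\[
\{\exp(\psi/2)-\exp(\psi_0/2)\}^2\le(\psi-\psi_0)^2\max(\exp\psi,\exp\psi_0).
\]
It follows that the $L^2(du)$ distance between $\exp(\psi/2)$ and $\exp(\psi_0/2)$ is
$O_p(n^{-1/2})$. Since $\int\exp\psi_0$ is bounded away from zero, the same is true after
normalization. The Gaussian envelope then gives the assertions about moments.
\end{proof}

\begin{lemma}\label{bayes}
For each real $t$, let $Q_n^t$ be a regular sequence whose imputation model and prior do not
depend on $t$. Suppose that, under $Q_n^0$, the loglikelihood ratio of the imputer's data is
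$t\Delta_n-t^2J/2+o_p(1)$, where $\Delta_n\to\Nor(0,J)$ in distribution and $J>0$. Suppose also
that $n^{1/2}\{\eta(Q_n^t)-\eta(Q_n^0)\}\to\gamma t$ with $\gamma>0$. Let
$\pi_\tau=\Nor(0,\tau^2)$ and
\[
G(l)=2\Phi\{l(J+\tau^{-2})^{1/2}/(2\gamma)\}-1 .
\]
Then every valid interval satisfies
$\liminf_n\int E_{Q_n^t}\{G(\ell_n)\}\,\pi_\tau(dt)\ge1-\alpha$.
\end{lemma}

\begin{proof}
Draw $t$ from $\pi_\tau$. For each $t$, the likelihood ratios are uniformly integrable by
contiguity. On $\{|\Delta_n|\le b\}$ they therefore differ from $\exp(t\Delta_n-t^2J/2)$ by
$o(1)$ in $L^1(Q_n^0)$. By dominated convergence this remains true after integration over $t$.
Also, $\Delta_n$ is tight under the mixture. Hence the law of $t$ given the imputer's data is
within $o_p(1)$, in total variation, of a normal law with variance $(J+\tau^{-2})^{-1}$.

Given those data, the release is independent of $t$. For any $b'>0$, except on an event of
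vanishing probability, coverage implies that $\gamma t$ lies in an interval of length $\ell_n+b'$
determined by the release. This has probability at most $E\{G(\ell_n+b')\}+o(1)$. By validity and
Fatou's lemma, the coverage probability under the mixture is at least $1-\alpha-o(1)$. Since $G$
is Lipschitz, we may let $b'\to0$.
\end{proof}

\subsection*{S2. The rival specification}

Fix a regular $P$. For the bounds involving $V_Z$, where $N=0$, put $\bar Z=Z$. For those
involving $V_X$, put $\bar Z=X$. Let
\[
\bar\mu=E(g\mid\bar Z,\delta=1),\quad w=E\{\delta(g-\bar\mu)^2\},\quad
\bar m=(1-\delta)m+\delta\bar\mu,\quad\rho=a^{1/2}+w^{1/2}.
\]
Since $V_1=\var(\bar m)+w$, the constant to be obtained is $\bar V=\var(\bar m)+\rho^2$. Write
$D$ for the collection of $D_i=\{\delta_i,\bar z_i,\delta_iy_i,(1-\delta_i)x_i\}$.

By truncating, centring and rescaling, choose
\begin{itemize}
\item a bounded function $k$ of $\bar m$, with $E(k)=0$, that approximates $\bar m-\eta$ in
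$L^2$;
\item a bounded function $e(\bar z,y)$, with $E(e\mid\bar Z,\delta=1)=0$ and $E(\delta e^2)=1$,
such that $\delta e$ approximates $\delta(g-\bar\mu)/w^{1/2}$ in $L^2$.
\end{itemize}
Then $\phi=k+\rho\delta e$ is a bounded function of $D_i$. As the approximations improve,
\begin{equation}\label{limits}
J=E(k^2)+\rho^2\to\bar V,\qquad
\gamma_0=E(k\bar m)+\rho\{a^{1/2}+E(\delta eg)\}\to\bar V .
\end{equation}

Choose $\lambda$ with $\lambda^\top\I\lambda=1$ and $\lambda^\top\dot m_0=a^{1/2}$; if $a>0$,
this is $\I^{-1}\dot m_0/a^{1/2}$. Put $h=\rho\lambda$. Extend $o_1=\I^{1/2}\lambda$ to an
orthonormal basis $o_1,\ldots,o_d$, and let $\xi=\I^{1/2}(o_1\pm o_2\pm\cdots\pm o_d)$ with
independent fair signs. Then
\begin{equation}\label{xi}
E(\xi\xi^\top)=\I,\qquad h^\top\xi=\rho .
\end{equation}

Give each unit two further withheld covariates. One is an independent copy of $\xi$. The other
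is a label $\kappa$, which equals $1$ for nonrespondents. For respondents it equals $1$, $-1$ or
$0$ with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$, independently of
$(X,\xi)$. Call the resulting law of $(X,\xi,\kappa,\delta)$ the base law.

For $t\in\mathbb{R}$ and $v\in\mathbb{R}^d$, put $t_n=n^{-1/2}t$ and $v_n=n^{-1/2}v$. So that all
the definitions below make sense for large $n$, replace $t$ or $v$ by zero if its norm exceeds
$n^{1/4}$. We define two specifications with the same $\Theta$ and prior as $P$. In both, units
with $\kappa=\pm1$ have the model $f(y\mid x;\theta+\kappa v_n)$.

\medskip
\emph{The nearby specification $P_n^{t,v}$.} The true parameter is $\theta_0$. Let
$\tilde\phi=k+\rho e\,1(\kappa=0)/(1-2\varepsilon)$. The base law is multiplied by
$1+t_n\int\tilde\phi f(y\mid x;\theta_0)\,\nu(dy\mid x)$. For $\kappa=0$, the model density is
proportional to $f(y\mid x;\theta)(1+t_n\tilde\phi)$. This is well defined because $\kappa=0$
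implies $\delta=1$.

\medskip
\emph{The rival specification $Q_n^{t,v}$.} The true parameter is $\theta_0+t_nh$. The base law
is multiplied by $1+t_nk$. For $\kappa=0$, the model density is
\[
1+e(\bar z,y)\,b^{-1}\sin\{b\,\xi^\top(\theta-\theta_0)\},\qquad b=2\sup|e|,
\]
with respect to the law of $Y$ given $\bar Z=\bar z$ and $\delta=1$ under $P$. Its score at
$\theta_0$ is $e\xi$.
\medskip

In both specifications the imputation model is correct and outcomes are missing at random. For
fixed $(t,v)$, both information matrices are $\I+O(n^{-1/2})$. For the rival this follows from
\eqref{xi}, since $2\varepsilon\I+(1-2\varepsilon)E(\delta e^2)E(\xi\xi^\top)=\I$.

For fixed $v$, the rival's model does not depend on $t$. Taylor expansion in $t$ gives the
likelihood expansion required in Lemma~\ref{bayes}, with information $E(k^2)+h^\top\I h=J$. It
also gives the expansion of $\eta$, with
\[
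\gamma=E(k\bar m)+h^\top\dot m_0+2\varepsilon h^\top\dot m_1+(1-2\varepsilon)\rho E(\delta eg)
=\gamma_0+O(\varepsilon).
\]
We take the approximations close enough, and $\varepsilon$ small enough, that $\gamma>0$.

Both sequences are regular for fixed $(t,v)$. Condition (C1) is inherited. For (C2), the rival's
new density lies in $[1/2,3/2]$ and has bounded derivatives, while the log normalizing constant
in the nearby model has three derivatives bounded by $|t_n|H(x)$. Respondents with $\kappa=1$
supply (C3) and the lower bound on $w_X$. Response probabilities are at least $\varepsilon/(2K)$
for large $n$. The limit of $V_{\eff}$ is its value at $P$ for the nearby specification, and is
at least $\gamma^2/J$ for the rival, by the Cauchy--Schwarz inequality.

Finally, $P_n^{t,v}$ is local to $P$, because its root density, regression function and score
are perturbed by $O(n^{-1/2})$ in $L^2$.

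\subsection*{S3. Comparison of the releases}

Let $\bar P_n^t$ and $\bar Q_n^t$ be the laws of the release under the two specifications,
averaged over $v\sim\Nor(0,R^2I_d)$. We compare them through the following \emph{simulator},
which takes as input $D$ and a vector $T$.

The simulator draws $u_1,\ldots,u_M$ independently from $\Nor(T,\I^{-1})$. It imputes
nonrespondents in dataset $j$ from $f(\cdot\mid x_i;\theta_0+n^{-1/2}u_j)$, using $\theta_0$ if
this parameter is outside $\Theta^+$. It selects pairs as in Step 2 and draws their values from
$f(\cdot\mid x_i;\theta_0)$. This is possible because $\bar Z=X$ whenever there is
over-imputation.

Let $\Pi_n^t$ be the law of the simulated release when the $D_i$ are independent with density
$1+t_n\phi$ relative to their law under $P$, and $T\sim\Nor(0,R^2I_d)$ is independent of $D$.

\begin{lemma}\label{same}
Let $M=o(n)$ and fix $t$. If $N=O(n)$, then $\bar P_n^t$, $\bar Q_n^t$ and $\Pi_n^t$ are mutually
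contiguous. If $N=o(n)$, then, for a constant $c_0$ depending only on $P$,
\[
\limsup_n\TV(\bar P_n^t,\bar Q_n^t)\le c_0\{(1+|t|)/R+|t|\varepsilon^{1/2}\}.
\]
\end{lemma}

\begin{proof}
We transform either mixture into $\Pi_n^t$ by five replacements. An $o_p$ or $O_p$ statement that
holds for each fixed $v$ also holds under the mixture, by dominated convergence.

\emph{(a) Over-imputed values.} Replace their laws by $f(\cdot\mid x_i;\theta_0)$. When
$\bar Z=X$, every unit's model reduces to this density at $\theta=\theta_0$ and $t_n=0$, $v_n=0$,
and is smooth in these arguments. Condition on the imputer's data, the posterior draws and the
selected pairs. As in \eqref{kl}, the divergence in either direction is at most
\[
\sum_{(i,j)\text{ selected}}H(x_i)\,(|\theta^{*(j)}-\theta_0|^2+n^{-1}).
\]
Selection ignores covariates and outcomes, so the sum of $H(x_i)$ over selected pairs is
$O_p(N)$. By Lemma~\ref{bvm}, $E_*|\theta^*-\theta_0|^2=O_p(n^{-1})$. The divergence is therefore
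$O_p(N/n)$. By (F), the replacement preserves mutual contiguity if $N=O(n)$, and costs $o(1)$ in
total variation if $N=o(n)$.

\emph{(b) Posterior draws.} Nonrespondents have $\kappa=1$, so they are imputed from the original
family at $\theta_0+n^{-1/2}u_j$, where $u_j=n^{1/2}(\theta^{*(j)}-\theta_0)+v$. Let $\theta_n$
be the true parameter. Let $S^{t,v}$ be the normalized score sum at $\theta_n$, computed with the
model indexed by $(t,v)$. Then
\[
S^{t,v}-S^{t,0}=n^{-1}\sum_i\delta_i\kappa_i\,
\partial_\theta^2\log f(y_i\mid x_i;\theta_n)\,v+O_p(n^{-1/2})=O_p(n^{-1/2}).
\]
The last equality holds because the labels $\pm1$ are equally likely among respondents, so the
summands have mean $O(n^{-1/2})$. Put $\zeta=n^{1/2}(\theta_n-\theta_0)+\I^{-1}S^{t,0}$. The
information matrix is $\I+O(n^{-1/2})$, so by Lemma~\ref{bvm} the conditional law of each $u_j$
is within squared Hellinger distance $O_p(n^{-1})$ of $\Nor(v+\zeta,\I^{-1})$. Since $M=o(n)$,
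replacing all $M$ laws costs $o(1)$. The release is now the output of the simulator with input
$(D,v+\zeta)$.

\emph{(c) Dependence of the data on $v$.} Let $\mathcal O$ be the imputer's data with each
$\kappa_i$ replaced by $|\kappa_i|$. Both $D$ and $\zeta$ are functions of $\mathcal O$. Its law
depends on $v$ only through respondents with $|\kappa|=1$. Their outcomes have density
$(f_++f_-)/2$, where $f_\pm=f(\cdot\mid x;\theta_n\pm v_n)$.

Write $f_0$ and $s_0$ for the density and score at $\theta_n$. By (C2),
$f_\pm^{1/2}=f_0^{1/2}(1\pm v_n^\top s_0/2)+O(n^{-1})$ in $L^2$. By the triangle inequality in
$\mathbb{R}^2$,
\[
\{(f_++f_-)/2\}^{1/2}=f_0^{1/2}\{1+(v_n^\top s_0)^2/4\}^{1/2}+O(n^{-1})=f_0^{1/2}+O(n^{-1})
\]
in $L^2$. The squared Hellinger distance between the laws of $\mathcal O$ at $(t,v)$ and at
$(t,0)$ is thus $O(n^{-1})$. At a cost of $o(1)$, we may draw $\mathcal O$ from its law at
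$(t,0)$, independently of $v$.

\emph{(d) The centre of the draws.} Given $\mathcal O$, we now have
$v+\zeta\sim\Nor(\zeta,R^2I_d)$. Replace this law by $\Nor(0,R^2I_d)$. The divergence in either
direction is $|\zeta|^2/(2R^2)=O_p(1)$, so mutual contiguity is preserved. The cost in total
variation is at most
\[
E|\zeta|/R\le\{|t||h|+(\mathrm{tr}\,\I^{-1})^{1/2}+o(1)\}/R .
\]

\emph{(e) The law of $D$.} Under $P_n^{t,0}$ it is already the law used in $\Pi_n^t$, because the
conditional expectation of $\tilde\phi$ given $D_i$ is $\phi$ at $t=0$.

The rival $Q^{0,0}$ gives $D$ the same law as $P$ does. Multiplying its law for each unit by
$1+t_n\phi$ therefore gives $D$ the law used in $\Pi_n^t$. This path and the path $Q_n^{t,0}$ are
both differentiable in quadratic mean at $Q^{0,0}$, so their $n$-fold products are mutually
contiguous. By \eqref{xi}, their scores differ by $\delta\,1(\kappa\ne0)(h^\top s-\rho e)$, which
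has second moment at most $8\varepsilon\rho^2$. The squared Hellinger distance between the
products is thus at most $2\varepsilon\rho^2t^2+o(1)$.

Each replacement preserves mutual contiguity when $N=O(n)$. Adding the costs proves the bound
when $N=o(n)$.
\end{proof}

\subsection*{S4. Proofs of Theorems \ref{lower} and \ref{point}}

Applying Lemma~\ref{bayes} to the rival for each $v$, and then Fatou's lemma, gives
\begin{equation}\label{key}
\liminf_n\int E_{\bar Q_n^t}\{G(\ell_n)\}\,\pi_\tau(dt)\ge1-\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lower}]
Suppose first that $N=0$ or $N=o(n)$, and put $b_0=c_0\{(1+\tau)/R+\tau\varepsilon^{1/2}\}$. By
Lemma~\ref{same}, inequality \eqref{key} holds for $\bar P_n^t$ with right-hand side
$1-\alpha-b_0$. By the reverse Fatou lemma, some fixed $(t,v)$ satisfies
\[
\limsup_nE_{P_n^{t,v}}\{G(\ell_n)\}\ge1-\alpha-b_0 .
\]
Since $G$ is increasing and concave on $[0,\infty)$,
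\[
G[E\{\min(\ell_n,L)\}]\ge E\{G(\ell_n)\}-\{1-G(L)\}.
\]
The sequence $P_n^{t,v}$ is local to $P$, so letting $L\to\infty$ gives
$G\{\Lambda(P)\}\ge1-\alpha-b_0$. Now let $R\to\infty$, $\varepsilon\to0$ and $\tau\to\infty$, in
that order, and then use \eqref{limits}. We obtain
$2\Phi\{\Lambda(P)/(2\bar V^{1/2})\}-1\ge1-\alpha$, which gives the first two bounds.

For the third bound, keep the model of $P$. Multiply the law of $(X,\delta)$ by $1+t_nk(X)$,
where $k$ is now a bounded centred approximation to $m-\eta$. Move the parameter to
$\theta_0+t_n\I^{-1}(\dot m_0+\dot m_1)$. These sequences are local to $P$, and
Lemma~\ref{bayes} applies with $J$ and $\gamma$ arbitrarily close to $V_{\eff}$. The argument
above, with $b_0=0$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{point}]
It suffices to show that $\bar Q_n^t(\ell_n>L)\to0$ for every $t$. Indeed, \eqref{key} then gives
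$G(L)\ge1-\alpha$, and we take limits as before.

In (ii), dominated convergence gives $\bar P_n^t(\ell_n>L)\to0$, and the contiguity in
Lemma~\ref{same} applies.

In (i), $\bar Q_n^t$ is contiguous to $\Pi_n^t$, which is contiguous to $\Pi_n^0$ because $\phi$
is bounded and centred. It remains to show that $\Pi_n^0$ is contiguous to the law of the release
under $P$. By the arguments in (a) and (b), that law is within $o(1)$ of the output of the
simulator with input $(D,\I^{-1}S)$.

Let $D'$ consist of all $(z_i,\delta_i,\delta_iy_i)$, the selected pairs, and the $x_i$ of
nonrespondents and of over-imputed respondents. It has the same law in both simulations. Let
$\bar u$ be the mean of the $u_j$. The differences $u_j-\bar u$ are independent of
$(D',\bar u)$, so both releases are the same randomized function of $(D',\bar u)$. Under
$\Pi_n^0$, the law of $\bar u$ given $D'$ is $\Nor(0,R^2I_d+M^{-1}\I^{-1})$. We claim that, in
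the other simulation, the law of $\I\bar u$ given $D'$ is within $o_p(1)$ in total variation of
\begin{equation}\label{llt}
\Nor\{E(S\mid D'),\ \Sigma+M^{-1}\I\}.
\end{equation}
Since $E(S\mid D')=O_p(1)$ and $\Sigma$ is nonsingular, the claim and (F) give the required
contiguity.

Given $D'$, we have $S-E(S\mid D')=n^{-1/2}\sum_i\omega_i$, a sum of independent centred terms
over the respondents who are not over-imputed. Only $o(n)$ respondents are omitted, so its
conditional covariance $\Sigma_n$ tends to $\Sigma$ in probability. With probability tending to
one, $n^{-1}\sum_iE(|\omega_i|^3\mid D')$ is bounded by a constant. By Lyapunov's theorem, the
conditional characteristic function $\chi_n(x)$ tends in probability to $\exp(-x^\top\Sigma x/2)$,
uniformly on compact sets. Symmetrization gives
\[
|\chi_n(x)|^2\le\exp\Big\{-x^\top\Sigma_nx+\tfrac43|x|^3n^{-3/2}\sum_iE(|\omega_i|^3\mid D')\Big\}.
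\]
Hence, for some $c_1>0$ and with probability tending to one, $|\chi_n(x)|\le\exp(-c_1|x|^2)$ on
$|x|\le c_1n^{1/2}$.

The conditional characteristic function of $\I\bar u-E(S\mid D')$ is
$\chi_n(x)\exp\{-x^\top\I x/(2M)\}$. The integral of its modulus over $|x|>c_1n^{1/2}$ is
$O\{M^{d/2}\exp(-c_2n/M)\}$ for some $c_2>0$, and this is $o(1)$ because $M=o(n/\log n)$. By
Fourier inversion, the conditional density of $\I\bar u$ differs uniformly by $o_p(1)$ from that
of \eqref{llt}. The centred normal laws form a tight family, so the claim follows.
\end{proof}

\subsection*{S5. Proofs of Theorem \ref{upper} and Corollary \ref{iff}}

Let $\iota$ be one of $1-\delta$, $\delta$ and $1$. Suppose that all units with $\iota_i=1$ are
imputed in $M'$ datasets. Put $\dot m_{(\iota)}=E(\iota gs)$,
$C_{(\iota)}=E\{\iota(g-m)^2\}$, and
\[
T_j=n^{-1/2}\sum_i\iota_i\{g_i^{(j)}-m(x_i)\}\qquad(j=1,\ldots,M').
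\]

\begin{lemma}\label{mom}
Along a regular sequence with $M'\to\infty$, the following hold up to errors $o_p(1)$. The mean
of the $T_j$ is $\dot m_{(\iota)}^\top\I^{-1}S$. Their sample variance is
$\dot m_{(\iota)}^\top\I^{-1}\dot m_{(\iota)}+C_{(\iota)}$. The sum over units with $\iota_i=1$
of the sample variance of the $g_i^{(j)}$, divided by $n$, is $C_{(\iota)}$. Finally,
$nW_M=\var(g)=V_1+C$.
\end{lemma}

\begin{proof}
Let $u_j=n^{1/2}(\theta^{*(j)}-\theta_0)$. Taylor's theorem gives
\[
T_j=\dot m_{(\iota)}^\top u_j+n^{-1/2}\sum_i\iota_i\{g_i^{(j)}-m(x_i;\theta^{*(j)})\}+r_j,
\qquad|r_j|\le O_p(n^{-1/2})(1+|u_j|^2),
\]
where the $O_p$ factor depends only on the imputer's data. Given those data and $u_j$, the middle
term is a sum of independent centred variables, with variance
$C_{(\iota)}+O_p(n^{-1/2})(1+|u_j|)$. Given the data alone, the $T_j$ are independent and
identically distributed. By Lemma~\ref{bvm}, they have the stated mean and variance up to
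$o_p(1)$, and fourth moment $O_p(1)$. Chebyshev's inequality proves the first two assertions.

The third statistic is the average over $j<j'$ of
$(2n)^{-1}\sum_i\iota_i(g_i^{(j)}-g_i^{(j')})^2$. Conditioning on $(u_j,u_{j'})$ as above shows
that each of these identically distributed terms is within $o_p(1)$ of $C_{(\iota)}$ in
conditional $L^1$. The same is then true of their average. The argument applies equally to the
completed-data sample variances, whose average is $nW_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Lemma~\ref{mom} gives
\begin{align*}
n^{1/2}(\hat\eta_{\MI}-\eta)&=n^{-1/2}\sum_i\big[m(x_i)-\eta+
\delta_i\{g_i-m(x_i)+\dot m_0^\top\I^{-1}s_i\}\big]+o_p(1),\\
n^{1/2}(\tilde\eta-\eta)&=n^{-1/2}\sum_i\big\{m(x_i)-\eta+
\delta_i(\dot m_0+\dot m_1)^\top\I^{-1}s_i\big\}+o_p(1).
\end{align*}
The summands have bounded third moments. Their variances are $V_{\MI}$ and $V_{\eff}$, both at
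least $1/K$. The standardized estimators are therefore asymptotically standard normal along every
regular sequence. Lemma~\ref{mom} also gives $n(W_M-C_M)=V_1+o_p(1)$, $nA_M=a+o_p(1)$,
$nB_M/M=o_p(1)$ and $n\tilde V=V_{\eff}+o_p(1)$. This proves (iii).

For (ii), condition on the imputer's data and $\theta^{*(1)}$. The terms $(g_i-g_i^{(1)})^2$ are
independent, with means $\{g_i-m(x_i;\theta^{*(1)})\}^2+\sigma^2(x_i;\theta^{*(1)})$ and average
variance $O_p(1)$. Replacing $\theta^{*(1)}$ by $\theta_0$ changes the average of these means by
$O_p(n^{-1/2})$. The selected units are a random sample of respondents, of diverging size. Hence
$\hat w_X=w_X+o_p(1)$, and (ii) follows from \eqref{chain}.

For (i), let $w^{(n)}(P')$ be the minimum of $E_{P'}[\delta\{g-b(Z)\}^2]$ over functions $b$ that
are constant on the cells of the $n$th partition. Let $q_l$ be the probability of being a
respondent in cell $l$, and let $\sigma_l^2$ be the variance of $g$ among such units. Replacing
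the sample cell means in $\hat w_Z$ by population means increases it by an amount whose
expectation is at most
\[
n^{-1}\sum_l\min(1,nq_l)\sigma_l^2\le n^{-1/2}\sum_lq_l^{1/2}\sigma_l^2
\le\{n^{-1}(\text{number of cells})E(g^4)\}^{1/2}=o(1).
\]
Thus $\hat w_Z=w^{(n)}(P_n)+o_p(1)$. Since $w^{(n)}(P_n)\ge w_X(P_n)$, validity follows from
\eqref{chain}.

By martingale convergence, $w^{(n)}(P)\to w_Z(P)$. For a local sequence, we also have
$w^{(n)}(P_n)-w^{(n)}(P)\to0$. To see this, truncate $g$ at $\pm L$. By the moment bounds, this
changes the square roots of both minima by an amount that vanishes as $L\to\infty$, uniformly in
large $n$. For the truncated function we may take $|b|\le L$, so the minima differ by at most
$4L^2$ times the total variation distance between the two laws of $(Z,\delta,Y)$. That distance
tends to zero, which proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{iff}]
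If $N/n\to\infty$, over-impute all respondents in $M'\to\infty$ datasets. We have
\[
V_{\MI}=V_1+(\dot m_0+\dot m_1)^\top\I^{-1}(\dot m_0+\dot m_1)-\dot m_1^\top\I^{-1}\dot m_1,
\]
and Lemma~\ref{mom} supplies a consistent estimator of each term. This is the construction of
\citet{yangkim}.

Conversely, suppose that $\hat V$ has the stated property. Then
$\hat\eta_{\MI}\pm z_{1-\alpha/2}\hat V^{1/2}$ is valid, and
$\ell_n\to2z_{1-\alpha/2}V_{\MI}(P)^{1/2}$ in probability along every sequence local to $P$. If
$N/n$ does not tend to infinity, then $N=O(n)$ along a subsequence. The proof of
Theorem~\ref{point}(ii) applies along that subsequence and gives $V_{\MI}\ge V_X$ at every regular
$P$, contrary to the hypothesis.
\end{proof}

\end{document}
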